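# Distributed Greedy Sparse Learning without Local Restricted Isometry: The Exact Gain from Cooperation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Network greedy pursuit (NGP) learns a sparse signal by exchanging sparse estimates over a doubly stochastic network. Its known guarantee requires a restricted isometry property (RIP) at every node, so it applies only when each node could recover the signal alone. We determine how many measurements cooperation saves. For Gaussian measurements, an s₀-sparse signal of length N, and (N/s₀)^λ nodes with 0 < λ < 1, the threshold over all network matrices is 2(1−√λ)² s₀ ln(N/s₀) measurements per node, for subpolynomially many exchanges. For λ > 1, O(s₀ + ln N) measurements per node suffice. An explicit network with at most two incoming links per node attains both results, with geometric convergence and stability to noise. The fastest mixing network provably does not attain the threshold.**

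## I. Introduction

Sparse learning over a network is most useful when no node has enough data of its own. Greedy algorithms suit this setting because their messages are short. Zaki, Venkitaraman, Chatterjee and Rasmussen [1] introduced one such algorithm, NGP, with the aim of gaining from cooperation. They obtained convergence when every local matrix has restricted isometry constant $\delta_{3s}<0.362$.

That condition needs $\Omega(s\ln(N/s))$ measurements at each node [2]. It also gives the same guarantee to a node with no neighbors. It therefore leaves open whether the network reduces the number of measurements, by how much, and which network is best. The contributions of this article answer these questions.

1) We prove that NGP, with its steps unchanged and its sparsity parameter set to a constant multiple of the true sparsity, converges on an explicit network of degree two without any local RIP.

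2) We show that the resulting trade-off between measurements and network size is optimal, including its constant, over all network matrices and over a broad class of greedy algorithms.

3) We show that complete averaging has a strictly worse threshold. Fast mixing, the design criterion used in [1], is thus the wrong one for saving measurements in large networks.

### A. Relation to Prior Work

NGP is a network version of subspace pursuit [3]. The related guarantees of [4], [5] also assume a local RIP. Other methods pool information by exchanging matrices [6], computing global thresholded sums [7], or exchanging vectors of length $N$ [8]. The method of [9] needs a number of samples per node independent of $N$, but collects a decision on every coordinate at a server.

The closest results concern voting at a fusion center. Voting for orthogonal matching pursuit (OMP) with random matrices was studied in [10]. Amiraz, Krauthgamer and Nadler [11] showed that about $N^{(1-\sqrt r)^2}$ voters suffice for sparse normal means at normalized signal strength $r$, and our exponent has the same Gaussian origin. The extensions to regression rely on local incoherence [12] or a local debiased Lasso [13]. They overcome noise rather than a shortage of measurements. To our knowledge, no earlier guarantee for greedy estimate exchange at bounded degree allows $o(s_0\ln(N/s_0))$ measurements per node.

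We borrow three ideas: merging greedy solutions hierarchically [14], running a pursuit with an enlarged sparsity parameter [15], and the second moment method for percolation on trees [16].

### B. System Model, notations and preliminaries

Node $l\in\{1,\dots,L\}$ observes
$$\mathbf y_l=\mathbf A_l\mathbf x+\mathbf e_l\in\mathbb R^{M_l}.$$
The entries of $\mathbf A_l$ are $\mathcal N(0,1)$, those of $\mathbf e_l$ are $\mathcal N(0,\sigma^2)$ with $\sigma\ge0$, and all are independent. The signal $\mathbf x\in\mathbb R^N$ is fixed, with support $S$ of size at most $s_0$ and smallest nonzero magnitude $x_{\min}$. The network matrix $\mathbf H=\{h_{l,r}\}$ is doubly stochastic.

The algorithm has a sparsity parameter $s\ge s_0$. We put
$$n=N/s,\qquad \tau=\sqrt{2\ln n}.$$
The set $\mathrm{supp}(\mathbf u,s)$ indexes the $s$ largest magnitudes of $\mathbf u$, with ties broken by a fixed rule. The Gaussian upper tail is $\bar\Phi$.

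Fix $\epsilon\in(0,1/10]$. Throughout, $s\le N^{1-\epsilon}$, $L\le N^{1/\epsilon}$ and $N\ge C_\epsilon$. The constants $c,C$ and those implicit in $\asymp$ are absolute. In proofs, $\delta>0$ is chosen small in terms of $\epsilon$, and then $C_\epsilon$ is chosen large.

We use the following standard fact about Gaussian regression.

**(F)** Let $\mathbf Z\in\mathbb R^{d_1\times d_2}$ and $\mathbf h\in\mathbb R^{d_1}$ be independent and standard Gaussian, with $d_1>d_2$. Then $\mathbf Z^\dagger\mathbf h$ has the law of $\mathbf g/\sqrt X$, where $\mathbf g\sim\mathcal N(0,\mathbf I)$ and $X\sim\chi^2_{d_1-d_2+1}$ are independent. It is independent of $\|\mathbf h-\mathbf Z\mathbf Z^\dagger\mathbf h\|^2\sim\chi^2_{d_1-d_2}$.

Section II proves the recovery guarantee. Section III proves the two impossibility results, and Section IV concludes.

## II. Distributed Algorithm - NGP on a Butterfly Ring

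Algorithm 1 restates NGP. Here $\mathrm{LS}_l(U)$ is the least-squares fit of $\mathbf y_l$ on the columns of $\mathbf A_l$ in $U$, padded with zeros.

> **Algorithm 1** NGP [1], at node $l$
>
> Start with $\hat T_{l,0}=\emptyset$ and $\hat{\mathbf x}_{l,0}=\mathbf 0$. For $k=1,2,\dots$:
>
> 1. $G\leftarrow\mathrm{supp}\big(\mathbf A_l^\top(\mathbf y_l-\mathbf A_l\hat{\mathbf x}_{l,k-1}),s\big)$ (nominate)
> 2. $\tilde{\mathbf x}_{l,k}\leftarrow\mathrm{LS}_l(G\cup\hat T_{l,k-1})$ (form the message)
> 3. $\hat T_{l,k}\leftarrow\mathrm{supp}\big(\sum_r h_{l,r}\tilde{\mathbf x}_{r,k},s\big)$ (exchange and prune)
> 4. $\hat{\mathbf x}_{l,k}\leftarrow\mathrm{LS}_l(\hat T_{l,k})$ (refit)

A *butterfly ring* has width $w=2^b$ and $D$ layers, where $D$ is a multiple of $b+1$. Its $L=wD$ nodes are the pairs $(i,u)\in\mathbb Z_D\times\{0,1\}^b$. The *level* of $(i,u)$ is $i\bmod(b+1)$.

- At level $0$, node $(i,u)$ gives weight $1$ to $(i-1,u)$.
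- At level $\ell\ge1$, it gives weight $1/2$ to each of $(i-1,u)$ and $(i-1,u')$, where $u'$ is $u$ with bit $\ell$ flipped.

We call these in-neighbors *parents*. The network is strongly connected and doubly stochastic. The ancestors of a level-$\ell$ node, back to level $0$, form a complete binary tree.

**Main result:** On this network, the logarithm of the width can be traded against local measurements.

**Theorem 1:** There is an absolute integer $K$ with the following property. Run NGP with $s\ge Ks_0$ on a butterfly ring of width $w\ge n^\epsilon$. Suppose that
$$C_\epsilon(s+\ln N)\le M\le M_l\le s\ln n\quad\text{for all }l,$$
and that $\rho\in[1/2,1)$ satisfies
$$\sqrt{\frac{\rho M}{2s_0}}+\sqrt{\ln w}\ \ge\ (1+\epsilon)\sqrt{\ln n}.\tag{1}$$
Then, with probability at least $1-1/N$, all nodes $l$ and all iterations $k<D$ satisfy
$$\|\mathbf x-\hat{\mathbf x}_{l,k}\|^2\le C\left(\rho^{k/(b+1)}\|\mathbf x\|^2+\frac{\sigma^2}{1-\rho}\right).\tag{2}$$

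The upper bound on $M_l$ costs nothing, since a node can set rows aside. No assumption is made on the amplitudes of $\mathbf x$.

The proof separates finding a true index from keeping it. A node with few measurements rarely finds one, but least squares on fresh data keeps it with probability close to one. A rare discovery therefore nearly doubles in frequency at each level.

### A. One node

Consider a node with $m$ measurements, where $m\ge C_\epsilon(s+\ln N)$. Let its support $T$ be fixed, with $|T|\in\{0,s\}$. Put $m'=m-|T|$ and
$$\nu^2=\|\mathbf x_{T^c}\|^2+\sigma^2.$$
If $\nu=0$, its message is $\tilde{\mathbf x}=\mathbf x$. Assume now that $\nu>0$.

A *seed* consists of the following independent variables:

- standard Gaussians $\xi_0,\dots,\xi_N$ and $g_0,\dots,g_N$;
- chi-squares $\chi^2,X,X',X''$ with $m'$, $m'-s$, $m'-s+1$ and $m'+1$ degrees of freedom.

Define
$$\mathbf v=\mathbf x_{T^c}/\nu,\qquad \xi_*=\mathbf v^\top\boldsymbol\xi_{T^c}+\sigma\xi_0/\nu,\qquad \mathbf q=\boldsymbol\xi_{T^c}+(\chi-\xi_*)\mathbf v,$$
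$$G=\mathrm{supp}(\mathbf q,s),\qquad a=\mathbf v_G^\top\mathbf q_G,\qquad \omega^2=1-\|\mathbf v_G\|^2.$$

**Lemma 1:** The nominated set and the message have the following joint law. The nominated set is $G$. If $\omega=0$, then $\tilde{\mathbf x}=\mathbf x$. Otherwise
$$\tilde{\mathbf x}_G=\alpha\Big(\mathbf q_G+\frac a{\omega^2}\mathbf v_G\Big)+\kappa\Big(\mathbf g_G+\frac{g_0}\omega\mathbf v_G\Big),\qquad \tilde{\mathbf x}_T=\mathbf x_T+\kappa'\mathbf g_T,\tag{3}$$
where
$$Q=\|\mathbf q_G\|^2+\frac{a^2}{\omega^2},\qquad g_*=\frac{\mathbf q_G^\top\mathbf g_G+ag_0/\omega}{\sqrt Q},$$
$$\alpha=\frac{\nu\chi}{X+Q}\Big(1-\frac{g_*}{\sqrt{X'}}\Big),\quad \kappa=\frac{\nu\chi}{X+Q}\sqrt{\frac Q{X'}},\quad \kappa'=\sqrt{\frac{\|(\mathbf x-\tilde{\mathbf x})_{T^c}\|^2+\sigma^2}{X''}}.$$

*Proof:* Project the data onto the orthogonal complement of the range of $\mathbf A_T$. The residual is $\mathcal N(0,\nu^2\mathbf I_{m'})$. Rotate it to $\nu\chi$ times the first basis vector.

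By Gaussian conditioning, the first row of the projected $\mathbf A_{T^c}$ is $\mathcal N(\chi\mathbf v,\mathbf I-\mathbf v\mathbf v^\top)$. This is the law of $\mathbf q$ given $\chi$. The other rows are independent of it and are i.i.d. $\mathcal N(0,\mathbf I-\mathbf v\mathbf v^\top)$. Step 1 uses only the first row, so it selects $G$. If $\omega=0$, then $\sigma=0$ and $S\subseteq T\cup G$, so the fit is exact.

Otherwise put $\boldsymbol\Sigma=\mathbf I-\mathbf v_G\mathbf v_G^\top$ and $\bar{\mathbf q}=\boldsymbol\Sigma^{-1/2}\mathbf q_G$. Then $\boldsymbol\Sigma^{-1}=\mathbf I+\mathbf v_G\mathbf v_G^\top/\omega^2$ and $\|\bar{\mathbf q}\|^2=Q$. The vector $\mathbf u=\boldsymbol\Sigma^{1/2}\tilde{\mathbf x}_G$ minimizes
$$(\nu\chi-\bar{\mathbf q}^\top\mathbf u)^2+\|\mathbf W\mathbf u\|^2,$$
where $\mathbf W$ is an independent $(m'-1)\times s$ standard Gaussian matrix.

Write $\mathbf u=u_1(\bar{\mathbf q}/\sqrt Q+\mathbf p)$ with $\mathbf p\perp\bar{\mathbf q}$. By (F), the minimum of $\|\mathbf W(\bar{\mathbf q}/\sqrt Q+\mathbf p)\|^2$ is $X$. It is attained at $\mathbf p=\mathbf h^\perp/\sqrt{X'}$, where $\mathbf h^\perp$ is the projection of a standard Gaussian $\mathbf h$ orthogonally to $\bar{\mathbf q}$. Hence $u_1=\nu\chi\sqrt Q/(X+Q)$. Representing $\boldsymbol\Sigma^{-1/2}\mathbf h$ as $\mathbf g_G+g_0\mathbf v_G/\omega$ gives the first formula in (3).

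Finally,
$$\tilde{\mathbf x}_T-\mathbf x_T=\mathbf A_T^\dagger\big(\mathbf A_{T^c}(\mathbf x-\tilde{\mathbf x})_{T^c}+\mathbf e\big).$$
The components of $\mathbf A_{T^c}$ and $\mathbf e$ in the range of $\mathbf A_T$ are independent of the projected data. Another use of (F) gives the second formula. ∎

Call the node *regular* if both of the following hold:

- $\chi,\sqrt X,\sqrt{X'},\sqrt{X''}$ are within $\delta\sqrt m$ of $\sqrt m$;
- $|\xi_*|,|g_0|,|g_*|,\|\boldsymbol\xi_S\|,\|\mathbf g_{T\cup G}\|$ are at most $\delta\sqrt m$.

Conditions on undefined quantities are omitted. Both $\xi_*$ and $g_*$ are standard Gaussian, and $\mathbf g$ is independent of $G$. Thus a node is regular with probability at least $1-e^{-c\delta^2m}$.

**Lemma 2:** At a regular node, $\|\tilde{\mathbf x}-\mathbf x\|\le C\nu$, and every $j\in S$ satisfies
$$\mathrm{sgn}(x_j)\,\tilde x_j\ge\Big(\mathbb 1\{j\in T\}-\frac18\Big)|x_j|-\frac{C\nu}{\sqrt m}\big(|\xi_j|+|g_j|\big).\tag{4}$$

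*Proof:* We may assume $\nu,\omega>0$. Since $a=(\chi-\xi_*)\|\mathbf v_G\|^2+\mathbf v_G^\top\boldsymbol\xi_G$,
$$|a-(1-\omega^2)\sqrt m|\le3\delta\sqrt m.$$
If $a<0$, the same identity gives $|a|\le\delta\sqrt m$ and $\omega^2\ge1/2$. Hence
$$a/\omega^2\ge-2\delta\sqrt m.\tag{5}$$
Also $\omega^2(X+Q)\ge\omega^2X+a^2\ge m/2$, because $\omega^2+(1-\omega^2)^2\ge3/4$. Therefore
$$\alpha\asymp\frac{\nu\sqrt m}{X+Q},\qquad \kappa\asymp\frac{\nu\sqrt Q}{X+Q},\qquad \frac\alpha{\omega^2}+\frac\kappa\omega\le\frac{C\nu}{\sqrt m}.\tag{6}$$

Each of the four terms of $\tilde{\mathbf x}_G$ in (3) now has norm at most $C\nu$. It follows that $\kappa'\le C\nu/\sqrt m$ and $\|\tilde{\mathbf x}-\mathbf x\|\le C\nu$.

Inequality (4) is immediate for $j\notin G$. For $j\in G$,
$$\tilde x_j=\alpha\xi_j+\kappa g_j+\alpha(\chi-\xi_*+a/\omega^2)v_j+\kappa g_0v_j/\omega.$$
The third term has the sign of $x_j$ by (5). The fourth has magnitude at most $C\delta|x_j|$ by (6). ∎

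The next lemma shows that a missing index can enter the support even when all $s$ places are occupied.

**Lemma 3:** Suppose $s_0\le s/2$ and $m\le s\ln n$. Let $j\in S\setminus T$ satisfy $x_j^2\ge\nu^2/s$, and put $\mu=\sqrt m\,|x_j|/\nu$. Then
$$\Pr\{j\in\mathrm{supp}(\tilde{\mathbf x},s)\}\ge n^{-(1-\mu/\tau)_+^2-C\delta}.$$

*Proof:* By symmetry take $x_j>0$. Consider three events.

(a) $\xi_j\ge\tau-(1-4\delta)\mu$, $g_j\ge\delta\tau$ and $g_0\ge0$.

(b) Among $i\notin S\cup T$, at least $s$ have $|\xi_i|\ge\tau/2$, and $\sum_i\xi_i^2\mathbb 1\{|\xi_i|>\tau\}\le s\tau^2/8$.

(c) At most $s/8$ indices $i\in(T\cup G)\setminus S$ have $|g_i|>4$.

In (b), the binomial count has mean at least $s\sqrt n$, and the sum has mean at most $Cs\tau$. So (b) has probability at least $1/2$, independently of (a). Given both, (c) has probability at least $1/2$. The three events and regularity therefore hold together with probability at least
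$$\tfrac18\,\bar\Phi\big(\tau-(1-4\delta)\mu\big)\,\bar\Phi(\delta\tau)-e^{-c\delta^2m}\ \ge\ n^{-(1-\mu/\tau)_+^2-C\delta}.$$

Assume that they hold. Then $q_j\ge\tau+2\delta\mu$, and at most $s/8$ indices outside $S$ have $|q_i|>\tau$. Thus $j\in G$. If $\omega=0$, we are done.

Otherwise all but $s/4$ indices $i\notin S$ satisfy
$$|\tilde x_i|\le\alpha\tau+C\nu/\sqrt m.\tag{7}$$
By (3) and (5),
$$\tilde x_j\ge\alpha\tau+\alpha a_+v_j/\omega^2+\kappa\delta\tau.$$
Event (b), regularity and $m\le s\tau^2/2$ give $\|\mathbf q_G\|^2\asymp s\tau^2$ and $X\le s\tau^2$. There are two cases.

- If $a^2/\omega^2\le s\tau^2$, then (6) gives $\kappa\delta\tau\ge c\delta\nu/\sqrt s$.
- If $a^2/\omega^2>s\tau^2$, then $0<a\le2\sqrt m$ and $X+Q\le Ca^2/\omega^2$. Hence $\alpha av_j/\omega^2\ge cx_j\ge c\nu/\sqrt s$.

Since $m\ge C_\epsilon s$, in both cases $\tilde x_j$ exceeds the right side of (7). At most $s/4+s_0<s$ entries are as large in magnitude, so $j$ is selected. ∎

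### B. The network

**Lemma 4:** In a complete binary tree of depth $d$, close each internal node independently with probability $p\le1/8$. Mark some leaves, independently of the closures. Say that the root is *reached* if a path with no closed node joins it to a marked leaf.

(i) If a fixed set of at least half the leaves is marked, the root is unreached with probability at most $Cp$.

(ii) If leaves are marked independently with probabilities at least $\pi$, the root is unreached with probability at most $Cp+1/(\pi(2-2p)^d)$.

*Proof:* In (ii), thin the marks so that each has probability exactly $\pi$. Let $Z$ count the marked leaves joined to the root. A fraction $2^{-h}$ of all ordered pairs of leaves are distinct and have paths sharing exactly $h$ internal nodes. For such a pair, the probability that both paths are open is $(1-p)^{-h}$ times the product of the two probabilities.

The off-diagonal part of $\mathrm{Var}(Z)/(\mathbb EZ)^2$ is therefore at most
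$$4\sum_{h\ge1}2^{-h}\big((1-p)^{-h}-1\big)\le Cp.$$
The diagonal part is at most $4\cdot2^{-d}((1-p)^{-d}-1)\le Cp$ in (i), and at most $1/\mathbb EZ$ in (ii). Chebyshev's inequality completes the proof. ∎

*Proof of Theorem 1:*

*Step 1: Waves.* After $k$ iterations, a support in layer $i$ depends only on the data in layers $i-k,\dots,i-1$. The computation thus splits into $D$ waves, each advancing one layer per iteration.

For $k<D$, a wave visits no layer twice. Each node it visits has data independent of its current support. By Lemma 1, we may generate one wave from independent seeds.

Call a failure probability *negligible* if it is at most $1/(10NL^2)$. We use a few such events per node and wave, and take a union bound at the end. In particular, we may assume that all nodes are regular.

A *stage* consists of a level-$b$ layer, renamed level $-1$, and the following levels $0,\dots,b$. Condition on the supports at level $-1$, and let $E$ be the largest value of $\nu^2$ there. We will show that
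$$\nu^2\le C_1E\ \text{ throughout the stage},\qquad \nu^2\le\rho E+\sigma^2\ \text{ at level }b,\tag{8}$$
where $C_1$ is absolute. The case $E=0$ is immediate.

A level-$0$ support is $T=\mathrm{supp}(\tilde{\mathbf x},s)$ for a single message. Best $s$-term approximation and Lemma 2 give
$$\|\mathbf x_{T^c}\|^2\le4\|\tilde{\mathbf x}-\mathbf x\|^2\le C_0E.\tag{9}$$
Set $C_1=2C_0+2$.

*Step 2: Inheritance.* Call $j$ *large* if $x_j^2\ge(\rho-\delta)E/s_0$. The other indices have total energy at most $(\rho-\delta)E$.

For large $j$, call a node *open for $j$* if the seed of each of its parents satisfies
$$|\xi_j|+|g_j|\le c_1|x_j|\sqrt{M/E},$$
where $c_1$ is a small absolute constant. These events are independent across $j$ and across the nodes of an ancestor tree. Since $x_j^2M/E\ge M/(4s_0)$ is large, the probability of being closed satisfies
$$p_j\le e^{-c_2x_j^2M/E}\le\delta.\tag{10}$$

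Suppose that a node is open for $j$, that its parents are regular with $\nu^2\le C_1E$, and that some parent has $j$ in its support. Let $\mathbf u$ be the sum of the parents' messages. Lemma 2 gives
$$|u_j|\ge|x_j|/2,\qquad \|\mathbf u_{S^c}\|^2\le CC_1E.$$
At most $16CC_1s_0$ entries outside $S$ can be as large as $u_j$ in magnitude. Choose $K\ge4$ with $K>16CC_1+1$. Then the node has $j$ in its support.

*Step 3: The error stays bounded.* Condition on the level-$0$ supports, and fix a later node of the stage. By (9), the indices held by fewer than half of its level-$0$ ancestors have total energy at most $2C_0E$.

For every other large $j$, mark the level-$0$ ancestors that hold $j$. Let $I_j$ indicate that the fixed node is unreached. The $I_j$ are independent, and Lemma 4(i) gives $\Pr(I_j=1)\le Cp_j$. By (10),
$$\mathbb E\exp\Big(\frac{c_2M}E\sum_jx_j^2I_j\Big)\le(1+C)^{s_0}.$$
Thus, except with negligible probability,
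$$\sum_jx_j^2I_j\le\delta E.\tag{11}$$

Assume (11) at all nodes and induct on the level. If $\nu^2\le C_1E$ at all earlier levels, Step 2 carries large indices along open paths. The fixed node then has
$$\nu^2\le2C_0E+(\rho-\delta)E+\delta E+\sigma^2\le C_1E.$$
This proves the first part of (8).

*Step 4: The error contracts.* Condition again only on the supports at level $-1$, and fix a large $j$. The level-$0$ nodes hold $j$ independently of one another.

If the parent holds $j$, the probability is at least $1/2$ by Step 2. Otherwise Lemma 3 applies with $\mu^2\ge(\rho-\delta)M/s_0$. Put $\lambda=\ln w/\ln n$, which lies in $[\epsilon,\epsilon^{-2}]$. Condition (1) gives
$$(1-\mu/\tau)_+\le\sqrt\lambda-\epsilon/2.$$
In either case, the probability is at least $\pi=n^{-(\sqrt\lambda-\epsilon/2)^2-C\delta}$.

Let $b'=\lfloor(1-\delta)b\rfloor$. For small enough $\delta$,
$$\pi(2-2p_j)^{b'}\ge n^{\epsilon^2/2}.$$
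By Lemma 4(ii), each level-$b'$ node is reached from a holder of $j$ with probability at least $3/4$.

A level-$b$ node has at least $n^{\delta\epsilon}$ ancestors at level $b'$, and their ancestor trees are disjoint. By Hoeffding's inequality, except with probability $s_0e^{-n^{\delta\epsilon}/8}$, at least half of them are reached for each large $j$. This failure probability is negligible.

Condition on the seeds below level $b'$, and mark the reached ancestors. The proof of (11) now applies to the last $b-b'$ levels, with the sum over all large indices. By Steps 2 and 3, the large indices missing from the level-$b$ node have energy at most $\delta E$. Adding the other indices proves the second part of (8).

*Step 5: Conclusion.* Before its first complete stage, a wave has $\nu^2\le\|\mathbf x\|^2+\sigma^2$. In $k$ iterations it completes at least $k/(b+1)-2$ stages. Iterating (8) bounds $\nu^2$ by the right side of (2).

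Finally, (F) shows that the squared error of step 4 has the law of $\|\mathbf x_{T^c}\|^2+\nu^2\|\mathbf g_T\|^2/X''$. This is at most $2\nu^2$, except with negligible probability. ∎

**Corollary 1:** Let $\sigma=0$ and $s=Ks_0$, with $s_0$ larger than a constant depending on $\epsilon$. There is an iteration count
$$k^*=O\big(\ln n\cdot\ln(2\|\mathbf x\|/x_{\min})\big)$$
and a butterfly ring of $O(n^{1+3\epsilon}k^*)$ nodes with the following property. With $O_\epsilon(s_0+\ln N)$ measurements per node, every node outputs $\mathbf x$ exactly after $k^*$ exchanges, with probability at least $1-1/N$.

*Proof:* Let $w$ be the least power of two above $n^{1+3\epsilon}$, and let $D$ be the least multiple of $b+1$ above $k^*$. Then (1) holds with $\rho=1/2$ for every $M$. Once (2) falls below $x_{\min}^2$, every support contains $S$, and step 4 is exact. ∎

*Remark:* In each exchange a node receives at most two messages, each with at most $2s$ nonzero entries.

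## III. Limits and discussion

### A. Phase transition

We now show that (1) cannot be improved by another network or another fusion rule.

Call an algorithm a *local pursuit* if, in each iteration, every node forms a vector $\mathbf r$ and nominates $\mathrm{supp}(\mathbf A_l^\top\mathbf r,s)$, subject to these rules:

- The vector $\mathbf r$ may be any function of all observation vectors, all earlier nominations, and the columns at all nodes whose indices were nominated earlier.
- Almost surely, $\mathbf r\ne\mathbf 0$ until all of $S$ has been nominated.
- Estimates are supported on nominated indices.

When all $M_l>s$, NGP is a local pursuit for every $\mathbf H$, even a time-varying one.

**Theorem 2:** Let $\sigma=0$, let $\mathbf x$ be binary with $s_0\ge C_\epsilon$ ones, and let $M_l\le M$ for all $l$. Suppose that
$$\sqrt{\frac M{2s_0}}+\sqrt{\ln(Lk)}\le(1-\epsilon)\sqrt{\ln n}.$$
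For every local pursuit, with probability at least $1-1/N$, the whole network nominates fewer than $\epsilon s_0$ indices of $S$ in $k$ iterations. Every estimate then has squared error at least $(1-\epsilon)\|\mathbf x\|^2$.

*Proof:* Put $\delta=\epsilon/10$ and $\zeta=\sqrt{M/s_0}/\tau$. We first establish two events.

First, at every node and for every unit vector $\mathbf u$, at least $s$ columns outside $S$ have inner product at least $(1-\delta)\tau$ with $\mathbf u$. Each such halfspace has probability $P\ge n^{-1+\delta}$. By the relative Vapnik–Chervonenkis inequality [17], the probability that one of them contains fewer than $N'P/2$ of $N'=N-s_0$ independent columns is at most
$$4(2N'+1)^{M+1}e^{-N'P/16}.$$
Since $M\le2s\ln n$, this is at most $1/(3NL)$.

Second, all nodes satisfy $\|\mathbf A_{l,S}\|_{\rm op}\le(\zeta+2\delta)\tau\sqrt{s_0}$. By the Gaussian operator norm bound [2], this fails with probability at most $Ln^{-\delta^2s_0}\le1/(3N)$.

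Let $h=\lceil\delta s_0\rceil$, and suppose that at least $h$ indices of $S$ are nominated. Order them by first nomination time, breaking ties by index. For the first $h$, record the index, a node that first nominates it, and the time, as $(j_i,l_i,k_i)$. There are at most $\binom{s_0}h(Lk)^h$ possible records.

Fix a record. Define a censored run in which nominations at time $k'$ are restricted to $S^c\cup\{j_i:k_i\le k'\}$. If the record is the true one, the censored and true runs agree before time $k_h$. Let $\mathbf u_i$ be the normalized vector used by node $l_i$ at time $k_i$ in the censored run. If that vector is zero, take any fixed unit vector.

Let $\mathcal F_i$ be generated by all observations, all columns outside $S$, and columns $j_1,\dots,j_i$ at all nodes. Then $\mathbf u_i$ is $\mathcal F_{i-1}$-measurable. So is the sum $\mathbf z_i$ of the remaining $s_i=s_0-i+1$ support columns at node $l_i$. Given $\mathcal F_{i-1}$, column $j_i$ at that node has law
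$$\mathbf a_i\sim\mathcal N\big(\mathbf z_i/s_i,\ (1-1/s_i)\mathbf I\big).$$

On the two events above, the record can be true only if, for every $i$,
$$\|\mathbf z_i\|/s_i\le(\zeta+4\delta)\tau\quad\text{and}\quad|\mathbf a_i^\top\mathbf u_i|\ge(1-\delta)\tau.$$
This event belongs to $\mathcal F_i$. Its probability given $\mathcal F_{i-1}$ is at most
$$n^{-(1-\zeta-5\delta)^2}\le n^{-\epsilon^2/4}/(Lk).$$
Multiplying over $i$ and summing over records gives at most $(e\,n^{-\epsilon^2/4}/\delta)^h\le1/(3N)$. ∎

For the remaining results, let $N,s_0\to\infty$ with $\sigma=0$ and $s=Ks_0$. For fixed $\lambda,\zeta\in(0,1)$, take
$$L=n^{\lambda+o(1)},\qquad M_l=M=(2\zeta^2+o(1))\,s_0\ln n.\tag{12}$$

**Corollary 2:** The threshold over all doubly stochastic networks is
$$M^*=2(1-\sqrt\lambda)^2\,s_0\ln(N/s_0),$$
in the following sense.

- If $\zeta>1-\sqrt\lambda$, NGP on a butterfly ring exactly recovers any given $s_0$-sparse signal with $\|\mathbf x\|/x_{\min}\le N^{O(1)}$. It does so at all nodes in $O(\ln^2N)$ exchanges, with probability tending to one.
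- If $\zeta<1-\sqrt\lambda$, then on every network, the probability that NGP recovers a binary signal with $s_0$ ones in $n^{o(1)}$ exchanges tends to zero.

*Proof:* For the first part, apply Theorem 1 with $w\asymp n^\lambda$, $D=O(\ln^2N)$, $\rho$ close to one and $\epsilon$ small. Exactness follows as in Corollary 1. The second part is Theorem 2. ∎

### B. Influence of network connectivity

In [1], $\mathbf H$ is chosen to minimize its second largest eigenvalue modulus. Complete averaging has modulus zero, the best possible. A butterfly ring is periodic and has modulus one, the worst possible. Nevertheless, the ring needs fewer measurements.

**Theorem 3:** In the regime (12), let $s_0=N^{o(1)}$, $\mathbf H=\mathbf 1\mathbf 1^\top/L$ and $\zeta<1-\sqrt{\lambda/2}$. Let $x_1=N$ and $x_2=\dots=x_{s_0}=1$, with all other entries zero. With probability tending to one, the supports $\hat T_{l,k}$ never contain any of the indices $2,\dots,s_0$.

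*Proof:* All nodes have the same support. We show that it is unchanged by the second iteration, and is therefore a fixed point. All assertions below hold with probability tending to one.

*Preliminary bounds.* At every node, each column is at distance at least one from the span of any $2s-1$ other columns. This follows from $\Pr(\chi_d^2\le1)\le(C/\sqrt d)^d$ and a union bound over $LN^{2s}=e^{O(M)}$ choices.

The contribution of the unit entries to each $\mathbf y_l$ has norm $n^{o(1)}$. So every fit on at most $2s$ columns that includes index $1$ is within $n^{o(1)}$ of $(N,0,\dots,0)$ in each coordinate.

For a fixed support $T$, the formula for $\mathbf q$ and the first event in the proof of Theorem 2 give
$$\Pr(j\in G)\le n^{-(1-\sqrt M|v_j|/\tau)_+^2+o(1)}.\tag{13}$$

*First iteration.* Every node nominates index $1$, because $q_1\asymp\sqrt M$ and all other correlations are $O(\sqrt{\ln N})$. Each other index is nominated with probability at most $n^{-1+o(1)}$. Hence no node nominates a unit entry, and no index outside $S$ is nominated by more than $L/4$ nodes. The resulting support $T$ has $T\cap S=\{1\}$.

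*Second iteration.* Choose $\eta>0$ with
$$\max\{0,\lambda-(1-\zeta)^2\}<\lambda/2-2\eta.$$
For each fixed $T$ with $T\cap S=\{1\}$, the nodes are independent. Chernoff bounds give the following two facts, except with probability $\exp(-n^{\Omega(1)})$.

- By (13), each $j\notin T$ is nominated by at most $n^{\lambda/2-2\eta}$ nodes.
- For each $i\in T\setminus S$, at least $L/2$ nodes have $|\tilde x_{l,i}|\ge c/\sqrt M$. Indeed, in (3) we have $\kappa'\ge1/\sqrt{X''}$ whenever index $2$ is not nominated.

There are only $\exp(n^{o(1)})$ choices of $T$, so both facts hold for the actual support. The first gives
$$\Big|\sum_l\tilde x_{l,j}\Big|\le n^{\lambda/2-\eta}\quad\text{for all }j\notin T.\tag{14}$$

Condition on the data up to the signs of those columns outside $S$ that their node did not nominate in the first iteration. These signs are independent and uniform. They affect neither $T$ nor the magnitudes of the second messages.

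For each $i\in T\setminus S$, the sum $\sum_l\tilde x_{l,i}$ thus contains at least $L/4$ independently signed terms of magnitude at least $c/\sqrt M$. The Erdős–Littlewood–Offord inequality [18] states that a sum of $d$ such terms of magnitude at least $\beta$ lies in a given interval of length $R$ with probability at most $C(1+R/\beta)/\sqrt d$. Hence
$$\Pr\Big(\Big|\sum_l\tilde x_{l,i}\Big|\le n^{\lambda/2-\eta}\Big)\le n^{-\eta+o(1)}.$$
A union bound over $T\setminus S$ and (14) show that every index of $T$ beats every index outside it. ∎

*Remark:* With $L\approx\sqrt n$ nodes, the butterfly ring needs about $8.6\%$ of $2s_0\ln n$ measurements per node. Complete averaging needs at least $25\%$, however long it runs. It gives an already selected false index the accumulated noise of all nodes, which outweighs a true index found by only a few.

### C. Scope of the results

Theorem 1 concerns Gaussian matrices and each fixed signal, whereas an RIP guarantee covers all signals at once. It uses one-way links and an enlarged sparsity parameter, and its constants are not optimized. It does not describe small undirected networks.

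Theorem 2 is a limit on local pursuits, not an information-theoretic limit. It does not apply to exhaustive search or to methods that sum full correlation vectors across nodes.

## IV. Conclusion

We determined the gain from cooperation for NGP with Gaussian measurements. A network of $(N/s_0)^\lambda$ nodes lowers the per-node threshold by the factor $(1-\sqrt\lambda)^2$ for $\lambda<1$, and to $O(s_0+\ln N)$ for $\lambda>1$. Two incoming links per node attain this gain. No network or fusion rule for local pursuits improves the threshold within subpolynomially many exchanges, and complete averaging falls short of it.
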